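\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\begin{document}
\begin{center}
{\bf \large Karamardian $Z$-Matrices: A Short Proof by Averaging}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A real square matrix $A$ is called Karamardian if the cone $K$ of nonnegative vectors in its range is nontrivial and two particular complementarity problems over $K$ have no nonzero solution. Sivakumar, Sushmitha and Wendler proved that a $Z$-matrix with $K\neq\{0\}$ has a Karamardian group inverse whenever it is a $P_{\#}$-matrix or, more generally, is range monotone. By a case analysis, they also showed that upper triangular Karamardian $M$-matrices of order three are range monotone. We derive these results in a few lines from one elementary averaging lemma, without the Perron--Frobenius theorem or the theory of ``property $c$''. The second result is obtained for all $M$-matrices, of every order, which confirms their conjecture. With the help of a fixed point theorem, the same lemma shows that an arbitrary $Z$-matrix with $K\neq\{0\}$ is Karamardian exactly when it is range monotone.
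\end{abstract}

{\bf AMS Subject Classification (2010):} 15A09, 15B48, 90C33

{\bf Keywords:} Linear complementarity problem; Karamardian matrix; $P_{\#}$-matrix; $Z$-matrix; group inverse; range monotonicity.

\section{Introduction and Motivation}
Throughout, $A\in\mathbb{R}^{n\times n}$, and $R(A)$, $N(A)$ and $\rho(A)$ stand for its range, null space and spectral radius. Inequalities and absolute values are taken entrywise, and $\Vert x\Vert=\sum_i|x_i|$. We write $e^1,\ldots,e^n$ for the standard unit vectors and $e$ for their sum, and we set
$$K:=\mathbb{R}^n_+\cap R(A).$$

A {\it $Z$-matrix} is a square matrix with no positive entry off the diagonal. It is an {\it $M$-matrix} if it has the form $sI-C$ with $C\geq 0$ and $\rho(C)\leq s$. For instance, a triangular $Z$-matrix with nonnegative diagonal is an $M$-matrix: take for $s$ its largest diagonal entry. A classical theorem \cite{berpl,cps} says that, for a $Z$-matrix $A$, the linear complementarity problem
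$$x\geq 0,\quad Ax+q\geq 0,\quad x^T(Ax+q)=0$$
is solvable for every $q$ if, and only if, $Ax\geq 0$ implies $x\geq 0$. Such a matrix is necessarily invertible.

To formulate a singular version of this theorem, one restricts attention to $R(A)$. The matrix $A$ is {\it range monotone} if
$$x\in R(A),\ Ax\geq 0\quad\Longrightarrow\quad x\geq 0.$$
The role of the inverse is played by the {\it group inverse} $A^{\#}$, which exists precisely when $R(A)\cap N(A)=\{0\}$. It inverts $A$ on $R(A)$ and vanishes on $N(A)$, so that $R(A^{\#})=R(A)$; see \cite{ben}. On the complementarity side, Sivakumar, Sushmitha and Wendler \cite{ssw} introduced Karamardian matrices (Definition \ref{kardef}) and linked them to $P_{\#}$-matrices (Definition \ref{phashdef}) and to range monotonicity, as follows.

\begin{thm}(\cite[Theorem 3.17, Corollary 3.22 and Theorem 3.13]{ssw})\label{source}
Let $A$ be a $Z$-matrix with $K\neq\{0\}$.\\
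$(a)$ If $A$ is range monotone, or is a $P_{\#}$-matrix, then $A^{\#}$ is Karamardian.\\
$(b)$ If $A$ is Karamardian, is of order three and is upper triangular with nonnegative diagonal, then $A$ is range monotone.
\end{thm}

Among the many results of \cite{ssw}, we regard this as the main one. Item $(a)$ is the connection with $P_{\#}$-matrices announced in its abstract. Item $(b)$ is its partial converse, conjectured there to hold for every order.

Let us describe the existing proofs. In the range monotone case of $(a)$, the argument of \cite{ssw} is brief; it handles the two complementarity problems separately and uses a description of the interior of the dual cone of $K$. The $P_{\#}$ case is deeper. It is reduced to the first by a theorem of Jeyaraman and Sivakumar \cite[Theorem 3.1]{js}, which shows that $A$ is an $M$-matrix with ``property $c$'' in the sense of Plemmons \cite{pl}, and rests on the characterization of such matrices by range monotonicity (see \cite{np} and \cite[Chapter 6]{berpl}). Item $(b)$ is proved by listing the zero patterns of the diagonal and then computing with four parametric families of matrices.

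In this article, both the theory of ``property $c$'' and the case analysis are replaced by one lemma, proved by averaging the powers of a nonnegative matrix. Here is the plan. Section \ref{secphash} contains the lemma (Lemma \ref{key}) and its consequence for $P_{\#}$-matrices. Items $(a)$ and $(b)$ are proved in Subsection \ref{secmain} (Theorems \ref{maina} and \ref{mainb}), the latter for all $M$-matrices. These proofs use only basic linear algebra and the compactness of the unit sphere. Subsection \ref{secother}, which is not needed for Theorem \ref{source}, applies the lemma to determine all Karamardian $Z$-matrices.

\section{$P_{\#}$-Matrices and Range Monotonicity}\label{secphash}
None of the matrix classes considered here is affected when $A$ is multiplied by a positive number. So, in all proofs concerning a $Z$-matrix, we may and do assume that
$$A=I-B,\qquad B\geq 0.$$
For every $m\geq 1$, we then have
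\begin{equation}\label{tel}
A\sum_{k=0}^{m-1}B^k=\sum_{k=0}^{m-1}B^kA=I-B^m.
\end{equation}
Our arguments all revolve around the cone
$$W:=\{w\in K: Aw\leq 0\}.$$

\begin{lem}\label{key}
A $Z$-matrix $A$ is range monotone if, and only if, $W=\{0\}$.
\end{lem}
\begin{proof}
Necessity: If $w\in W$, then range monotonicity applied to $-w$ gives $w\leq 0$, and so $w=0$.

Sufficiency: Suppose that $A$ is not range monotone, say $x=Ay$, $Ax\geq 0$ and $x_i<0$. Then $Bx\leq x$, so $B^kx\leq x$ for all $k$, and \eqref{tel} gives $y-B^my\leq mx$. With $v=|y|$, we get
$$(B^mv)_i\geq (B^my)_i\geq y_i-mx_i\longrightarrow\infty .$$
Hence the nonnegative averages $u_m=\frac1m\sum_{k=0}^{m-1}B^kv$ satisfy $\Vert u_m\Vert\to\infty$. By \eqref{tel}, each $B^kv-v$ lies in $R(A)$, and
$$u_m-v\in R(A),\qquad Au_m=\tfrac1m(v-B^mv)\leq v.$$
Dividing by $\Vert u_m\Vert$, we see that any limit point of the unit vectors $u_m/\Vert u_m\Vert$ is a nonzero member of $W$.
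\end{proof}

\begin{defn}(see \cite[Definition 2.1]{ssw})\label{phashdef}
$A$ is a {\it $P_{\#}$-matrix} if zero is the only vector $x\in R(A)$ such that $x_i(Ax)_i\leq 0$ for every $i$.
\end{defn}

\begin{cor}\label{phash}
A $Z$-matrix which is a $P_{\#}$-matrix is range monotone.
\end{cor}
\begin{proof}
Each $w\in W$ lies in $R(A)$ and satisfies $w_i(Aw)_i\leq 0$ for all $i$. So $W=\{0\}$.
\end{proof}

\begin{rem}
The necessity part of Lemma \ref{key} and Corollary \ref{phash} are in \cite[Theorem 3.1]{js}, and the sufficiency part for symmetric matrices is in \cite[Corollary 3.2]{js}. The general case, as well as Theorem \ref{mainb} below, can also be extracted from the classical theory, by combining the Perron--Frobenius theorem, Rothblum's theorem on nonnegative generalized eigenvectors \cite{roth} and the characterizations in \cite{np}. The purpose of the proof above is to bypass these results. Its two devices are familiar: the averages are those of the mean ergodic theorem, and normalizing an unbounded sequence is a standard step in complementarity theory \cite{cps}.
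\end{rem}

\section{Karamardian Matrices}

\subsection{Definition and First Observations}
Let $K^*=\{y\in\mathbb{R}^n: x^Ty\geq 0 \text{ for all } x\in K\}$. Given $M\in\mathbb{R}^{n\times n}$ and $q\in\mathbb{R}^n$, a solution of LCP$(M,K,q)$ is a vector $x$ with
$$x\in K,\quad Mx+q\in K^*,\quad x^T(Mx+q)=0.$$

\begin{defn}(\cite[Definition 3.1]{ssw})\label{kardef}
$A$ is {\it Karamardian} if $K\neq\{0\}$ and there is $d\in{\rm int}(K^*)$ such that neither LCP$(A,K,0)$ nor LCP$(A,K,d)$ has a nonzero solution.
\end{defn}

Since $\mathbb{R}^n_+\subseteq K^*$, we always have $e\in{\rm int}(K^*)$. Since $R(A^{\#})=R(A)$, the definition applied to $A^{\#}$ involves the same cone $K$.

\subsection{Karamardian Matrices and Range Monotonicity}\label{secmain}
We now prove Theorem \ref{source}. For item $(a)$, the inequality $A^{\#}x\geq x$ on $K$ disposes of both complementarity problems at once.

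\begin{thm}\label{maina}
Let $A$ be a $Z$-matrix with $K\neq\{0\}$. If $A$ is range monotone, or is a $P_{\#}$-matrix, then $A^{\#}$ exists and is Karamardian.
\end{thm}
\begin{proof}
By Corollary \ref{phash}, $A$ is range monotone in either case. If $x\in R(A)\cap N(A)$, then $\pm x\geq 0$, so $x=0$. Thus $A^{\#}$ exists. Now let $x\in K$ and $z=A^{\#}x$. Since $z\in R(A)$ and $Az=x\geq 0$, we have $z\geq 0$, and hence $z=x+Bz\geq x$. So, for every $q\in K^*$,
$$x^T(A^{\#}x+q)\geq x^Tx,$$
and LCP$(A^{\#},K,q)$ has no nonzero solution. Take $q=0$ and $q=e$.
\end{proof}

The last step is the usual argument for strictly copositive matrices; compare \cite[Subsection 3.3]{ssw}. The next result contains item $(b)$ and its conjectured extension to all orders.

\begin{thm}\label{mainb}
A Karamardian $M$-matrix is range monotone. In particular, so is every triangular Karamardian $Z$-matrix with nonnegative diagonal.
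\end{thm}
\begin{proof}
Dividing $A=sI-C$ by $s+1$, we may assume that $A=I-B$ with $B\geq 0$ and $\rho(B)\leq 1$. A nonzero vector of $K\cap N(A)$ would solve LCP$(A,K,0)$. So, by compactness, there is $c>0$ such that $\Vert Aw\Vert\geq c\Vert w\Vert$ for all $w\in K$.

Let $w\in W$. Then $Bw=w+(-Aw)$ is a sum of two vectors of $K$, and $ABw=BAw\leq 0$. Hence $Bw\in W$ and
$$\Vert Bw\Vert=\Vert w\Vert+\Vert Aw\Vert\geq(1+c)\Vert w\Vert.$$
Iterating, we get $\Vert w\Vert\leq(1+c)^{-m}\Vert B^mw\Vert$, which tends to zero since $\rho(B)<1+c$. Thus $W=\{0\}$, and Lemma \ref{key} applies.
\end{proof}

The proof of Theorem \ref{source} is now complete.

\subsection{Relationship With General $Z$-Matrices and $P_{\#}$-Matrices}\label{secother}
Lemma \ref{key} also yields a full singular version of the classical theorem recalled in the introduction. For this we need one outside result, the following consequence of Brouwer's fixed point theorem.

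\begin{thm}(Hartman and Stampacchia \cite{hast})\label{vi}
Let $\Delta\subseteq\mathbb{R}^n$ be nonempty, compact and convex, and let $F:\Delta\to\mathbb{R}^n$ be continuous. Then some $x\in\Delta$ satisfies $(p-x)^TF(x)\geq 0$ for all $p\in\Delta$.
\end{thm}

Applying such a theorem on a compact section of the cone is a method that goes back to Karamardian; see \cite{kar}. The first half of the next proof shows that $K$ is generated by unit vectors. For a detailed study of the nonnegative vectors in the range of a $Z$-matrix we refer to \cite{hesc}, and for complementarity properties of $Z$-transformations on proper cones, to \cite{gt}.

\begin{thm}\label{char}
Let $A$ be a $Z$-matrix with $K\neq\{0\}$. Then the following are equivalent:\\
$(a)~A$ is range monotone.\\
$(b)$ For every $q\in K^*$, zero is the only solution of LCP$(A,K,q)$.\\
$(c)~A$ is Karamardian.
\end{thm}
\begin{proof}
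$(a)\Longrightarrow(b)$: Let $x$ solve LCP$(A,K,q)$ and put $y=Ax+q$. As in the proof of Theorem \ref{maina}, $x=Az$ with $z\geq 0$. If $x_i>0$, then \eqref{tel} gives
$$x_i\sum_{k=0}^{m-1}B^ke^i\leq\sum_{k=0}^{m-1}B^kx=z-B^mz\leq z.$$
So the nonnegative series $\sum_kB^ke^i$ converges, and by \eqref{tel}, $A$ maps its sum to $e^i$. Thus $e^i\in K$, whence $y_i\geq 0$ and $q_i\geq 0$. As $x^Ty=0$, it follows that $y_i=0$, and so $(Ax)_i=-q_i\leq 0$, whenever $x_i>0$. If $x_i=0$, then $(Ax)_i=-(Bx)_i\leq 0$ too. Therefore $x\in W=\{0\}$.

$(b)\Longrightarrow(c)$: Take $q=0$ and $q=e$.

$(c)\Longrightarrow(a)$: Let $d$ be as in Definition \ref{kardef}. Then $d^Tp>0$ for all nonzero $p\in K$, so that $\Delta=\{p\in K:d^Tp=1\}$ is nonempty, compact and convex. By Theorem \ref{vi}, there is $x\in\Delta$ with $p^TAx\geq\mu:=x^TAx$ for all $p\in\Delta$. Thus $Ax-\mu d$ lies in $K^*$ and is orthogonal to $x$. If $\mu=0$, then $x$ solves LCP$(A,K,0)$; if $\mu<0$, then $x/|\mu|$ solves LCP$(A,K,d)$. Hence $\mu>0$, and
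\begin{equation}\label{pos}
p^TAx>0\quad\text{for all nonzero } p\in K.
\end{equation}

In particular, $S=\{i:(Ax)_i>0\}$ is nonempty. We use the subscript $S$ for subvectors and $SS$ for principal submatrices. We have $0\leq B_{SS}x_S\leq(Bx)_S<x_S$, so $x_S>0$ and $B_{SS}x_S\leq\theta x_S$ for some $\theta\in(0,1)$. Therefore $\sum_k(B_{SS})^k$ converges, and $(A_{SS})^{-1}$ exists and is nonnegative.

Let $w\in W$. Define $u\geq 0$ by $u_S=(A_{SS})^{-1}w_S$ and $u_i=0$ for $i\notin S$, and put $p=w-Au\in R(A)$. Then $p_S=0$, while $p_i=w_i+(Bu)_i\geq w_i\geq 0$ for $i\notin S$. Thus $p\in K$ and $p^TAx\leq 0$. By \eqref{pos}, $p=0$, and so $w$ vanishes outside $S$. Now $A_{SS}w_S=(Aw)_S\leq 0$ gives $w_S\leq 0$. Hence $w=0$, and Lemma \ref{key} applies.
\end{proof}

\begin{rem}
In \cite[Theorem 3.23]{ssw}, the implication $(a)\Longrightarrow(c)$ is given for symmetric $A$ such that $Ax\geq 0$ for some $x>0$. Theorem \ref{char} removes both restrictions. The hypothesis $K\neq\{0\}$ is required in that special case as well, as $\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$ shows.
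\end{rem}

\begin{rem}
The implication $(c)\Longrightarrow(a)$ conflicts with \cite[Remark 3.15]{ssw}, where
$$A=-\beta\begin{pmatrix}0&1&0\\1&0&1\\0&1&0\end{pmatrix},\qquad\beta>0,$$
is offered as a Karamardian $Z$-matrix that is not range monotone. However, this matrix is not Karamardian. Here $K$ is generated by $(1,0,1)^T$ and $(0,1,0)^T$, so any $d\in{\rm int}(K^*)$ has $d_1+d_3>0$ and $d_2>0$. The nonzero vector $x=\frac{1}{2\beta}(d_2,\,d_1+d_3,\,d_2)^T$ belongs to $K$, and $Ax+d=\frac12(d_1-d_3)(1,0,-1)^T$ is orthogonal to $K$. Hence $x$ solves LCP$(A,K,d)$. The verification in \cite{ssw} imposes $Ax+d\geq 0$, whereas the definition asks only for $Ax+d\in K^*$.
\end{rem}

It is asked in \cite[Remark 3.26]{ssw} whether every $P_{\#}$-matrix with $K\neq\{0\}$ is Karamardian. For $Z$-matrices the answer is yes, by Corollary \ref{phash} and Theorem \ref{char}. The next example shows that the answer is no in general.

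\begin{ex}
Let $A=\begin{pmatrix}1&0&0\\-2&1&0\\3&-1&0\end{pmatrix}$, so that $R(A)=\{x:x_3=x_1-x_2\}$. If $x\in R(A)$ and $x_i(Ax)_i\leq 0$ for all $i$, then $x_1$, $x_2$ and $x_3$ vanish in turn. So $A$ is a $P_{\#}$-matrix. Now take $x=(1,1,0)^T\in K$. Then $Ax=(1,-1,2)^T$, so $x^TAx=0$ and $p^TAx=3p_3\geq 0$ for every $p\in K$. Thus $x$ solves LCP$(A,K,0)$, and $A$ is not Karamardian.
\end{ex}

\section{Concluding Remarks}
For a $Z$-matrix, the only obstruction to range monotonicity is a nonzero vector $w\geq 0$ in the range with $Aw\leq 0$. The $P_{\#}$-property excludes such a vector by definition. For a Karamardian $M$-matrix, such a vector would force the powers of $B$ to grow exponentially, although $\rho(B)\leq 1$. These facts and the inequality $A^{\#}x\geq x$ make up the entire proof of Theorem \ref{source}. A fixed point theorem is used only to remove the $M$-matrix hypothesis, in Theorem \ref{char}.

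\begin{thebibliography}{99}
\bibitem{ben} A. Ben-Israel and T.N.E. Greville, {\it Generalized Inverses: Theory and Applications}, 2nd ed., Springer, New York, 2003.

\bibitem{berpl} A. Berman and R.J. Plemmons, {\it Nonnegative Matrices in the Mathematical Sciences}, SIAM, Philadelphia, 1994.

\bibitem{cps} R.W. Cottle, J.-S. Pang and R.E. Stone, {\it The Linear Complementarity Problem}, Academic Press, Boston, 1992.

\bibitem{gt} M.S. Gowda and J. Tao, $Z$-transformations on proper and symmetric cones, {\it Math. Program.} {\bf 117} (2009), 195--221.

\bibitem{hast} P. Hartman and G. Stampacchia, On some non-linear elliptic differential-functional equations, {\it Acta Math.} {\bf 115} (1966), 271--310.

\bibitem{hesc} D. Hershkowitz and H. Schneider, Solutions of $Z$-matrix equations, {\it Linear Algebra Appl.} {\bf 106} (1988), 25--38.

\bibitem{js} I. Jeyaraman and K.C. Sivakumar, Complementarity properties of singular $M$-matrices, {\it Linear Algebra Appl.} {\bf 510} (2016), 42--63.

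\bibitem{kar} S. Karamardian, An existence theorem for the complementarity problem, {\it J. Optim. Theory Appl.} {\bf 19} (1976), 227--232.

\bibitem{np} M. Neumann and R.J. Plemmons, $M$-matrix characterizations II: General $M$-matrices, {\it Linear Multilinear Algebra} {\bf 9} (1980), 211--225.

\bibitem{pl} R.J. Plemmons, $M$-matrices leading to semiconvergent splittings, {\it Linear Algebra Appl.} {\bf 15} (1976), 243--252.

\bibitem{roth} U.G. Rothblum, Algebraic eigenspaces of nonnegative matrices, {\it Linear Algebra Appl.} {\bf 12} (1975), 281--292.

\bibitem{ssw} K.C. Sivakumar, P. Sushmitha and M. Wendler, Karamardian matrices: An analogue of $Q$-matrices, arXiv:2005.08171.
\end{thebibliography}

\end{document}
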